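# Trajectory Menus of Bounded Width for Multi-Robot Coordination

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team of $N$ robots in $\mathbb R^d$ can be coordinated near-optimally over $T$ time windows by searching the product of their state lattices, at a cost of order $T^{dN+1}$. Negotiation by prices avoids the product, but leaves an integrality gap. This paper shows that each robot can reduce its lattice, before hearing from its peers, to a *menu* whose width is independent of the horizon and the workspace. We prove that every layered graph with edge costs in $[0,1]$ has a subgraph of width $(k/\varepsilon)^{O(1/\varepsilon)}$ containing a best response, up to $\varepsilon T$, to all rents in $[0,1]$ that total at most $k$ per layer. Width $k^{\Omega(1/\varepsilon)}$ can be necessary.

For differentially flat robots with stage costs in $[0,1]$ and short-range joint constraints, one broadcast of $O(T)$ bits per robot and $O(T^{d+1}\log^2T)$ operations then suffice to match the total cost of every robust solution, up to the resolution loss and $\varepsilon$ per robot and window. The constants depend on $N$, $\varepsilon$, the platforms, and the resolution. In general environments, the plan satisfies the individual constraints exactly and the joint constraints outside an $\varepsilon$ fraction of robot-windows. Removing these exceptions requires $\Omega(T^{d+1})$ bits for two robots and is W[1]-hard in $N$. For integrator chains starting from rest in a known static scene with room to pass, we obtain collision-free plans with the same dependence on $T$.

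## I. Introduction

This paper asks how much of its search space a robot must show its peers for the team to approach the joint optimum. We work with the joint optimal control problem of Deshpande, Edwards, and How [1]. The robots have differentially flat dynamics, private time-varying costs and constraints, and shared constraints such as separation.

Existing guarantees come from two kinds of methods. Joint search is near-optimal a priori, but raises the single-robot work of order $T^{d+1}$ [2] to order $T^{dN+1}$. It also requires the lattices to be gathered in one place. Negotiation keeps each search local and exchanges only trajectories. Its guarantee in [1], however, holds at quiescence and includes a gap between the integer solution and a linear relaxation. That paper bounds neither this gap nor the time to quiescence in advance.

Proposition 1 of [1] suggests a way between the two. It shows that independently grown trees contain a near-optimal agreement, provided each is confined to a corridor around the solution being sought. Such trees are narrow, but the corridors depend on the unknown solution.

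We show that, for bounded stage costs and short-range interactions, a robot can compute one narrow graph that serves all solutions at once, apart from a small fraction of windows. The robot first finds cheap trajectories that avoid each other. A solution that rarely meets them can be replaced by one of them, because the peers cannot obstruct them all. A solution that often meets them is already partly stored, and the construction recurses on the remainder. The main difficulty is that this remainder consists of excursions of every duration, and the width must not grow with the number of time scales.

The paper makes the following contributions.

- **Menus of bounded width.** Every layered graph with costs in $[0,1]$ has a subgraph of width $(k/\varepsilon)^{O(1/\varepsilon)}$ that preserves its optimal value to within $\varepsilon T$ under all $k$-sparse rents. For $k\ge1/\varepsilon$, the exponent is optimal up to a constant (Theorem 1).
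- **Coordination in one broadcast.** The menus contain a near-optimal joint plan, with no integrality gap in its cost bound and with conflicts confined to an $\varepsilon$ fraction of robot-windows. For every fixed team size, it is found with the horizon exponent of a single robot (Theorem 2).
- **Collision-free plans.** For integrator chains starting from rest in a known static scene with room to pass, the remaining conflicts are removed without further messages (Theorem 3).
- **The cost of exactness.** In general environments, removing them takes communication of the order of an entire lattice and is W[1]-hard in the team size (Theorem 4).

Section II reviews related work. Section III formulates the problem, and Section IV reduces it to lattices. Section V presents the results, and Section VI concludes. The proofs are in the Appendix.

## II. Related Work

### A. Search in the Joint Space

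Tensor products of roadmaps give asymptotic optimality [3] and finite-sample near-optimality [4]. A bicriteria approximation scheme for total path length is known for any constant number of robots [5]. These methods work in the joint space, with exponents that grow with the team.

The discrete counterpart is the disjoint paths problem in acyclic digraphs. It is solvable in time $n^{O(N)}$ on $n$ vertices [6] and is W[1]-hard in $N$ [7], even if only a constant fraction of the requests must be served [8]. Multi-agent path finding is fixed-parameter tractable in $N$ and $T$ together [9]. Lopes and Sau [10] study a relaxation in which paths need only be disjoint on part of the graph. Our relaxation serves every agent and permits conflicts during a small fraction of the time.

### B. Negotiation and Decentralized Pricing

Conflict-based search [11] and branch-and-cut-and-price [12] reach the optimum through single-agent searches and branching, which can take exponential time. The protocol of [1] omits the branching and reports its gap online. We retain its pattern of local search followed by an exact selection from a common pool. Our pool is a graph whose paths can be recombined, as in column generation for extended formulations [13], and it is built in a single round.

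### C. Sparsification of Path Families

Representative families [14] preserve the existence of a set avoiding an unknown obstruction. Their general size bound is exponential in the length of a path. Fault-tolerant preservers [15] keep distances under a prescribed number of failures. Here the number of affected edges is proportional to $T$, but each incurs a bounded charge. Penalizing the overlap between paths is a standard heuristic for alternative routes [16].

Our proof borrows three devices. Charging each stored object to the improvement it brings follows greedy spanner arguments [17] and the stopping-time decompositions of harmonic analysis [18]. Shifted nested grids are standard in both areas. State lattices for kinodynamic planning go back to [19]. We know of no earlier bound on the width of such a subgraph that is independent of both the graph and its depth.

## III. Problem Formulation

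Consider $N$ agents in $\mathbb R^d$, $d\ge2$, over the unit windows $[t,t+1]$, $0\le t<T$, with $T\ge2$. We use the flat formulation of [1]. Agent $i$ has a flat output $z^i$, and its state is a function of $\operatorname{jet}z^i$, which collects the derivatives of $z^i$ below the flat input. A curve is *admissible* if its jet and flat input lie almost everywhere in the set $\mathcal D_i$ of pairs that produce an admissible control. The initial jets are given.

The first $d$ components of $z^i$ are the position $p^i$. Any others, such as yaw, are confined to a fixed bounded range by the individual predicates below. Jets carry the maximum norm, and jet curves over a window carry the supremum metric. We make the following assumptions.

(i) **Cost function:** The cost $J_i$ of agent $i$ is a sum of stage costs, one per window. Each is an $L$-Lipschitz function of the window's jet curve, with values in $[0,1]$. The team minimizes $\sum_iJ_i$.

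(ii) **Individual predicates:** In each window, the jet curve of agent $i$ must make certain $L$-Lipschitz functions nonnegative.

(iii) **Joint predicates:** A group $e$ of at least two agents may be required to satisfy
$$h_\tau\big((\operatorname{jet}z^j(\tau))_{j\in e}\big)\ge0\qquad\text{for all }\tau\in[0,T],$$
where $h_\tau$ is $L$-Lipschitz in the maximum of the members' distances. These predicates have *range* $R$: they hold whenever some member is farther than $R$ from all the others.

Costs and individual predicates are private and may change arbitrarily between windows. Dynamics, initial states, and joint predicates are public. Evaluating a stage cost, or the predicates of an agent or group on one window, counts as one operation.

### A. Examples

*Example 1 (Persistent tasks).* Robots that track private moving targets among moving obstacles satisfy (i) and (ii) once the tracking errors are saturated and scaled. Separation of bodies with radii $R_i$ satisfies (iii) with $R=2\max_iR_i$.

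*Example 2 (Tied subteams).* Tethers and connectivity requirements do not satisfy (iii). A subteam that they hold within a bounded diameter can, however, be entered as one agent, located at one of its members. We use the bounded range of the remaining outputs only to bound the number of lattice nodes per unit volume, and a bounded diameter gives this as well. The ties then become individual predicates and are enforced exactly. The lattice constants grow exponentially with the size of the subteam.

### B. Robust Solutions

As in [1], we compete with solutions that have margins. Fix $M,\eta,\rho>0$. A curve is *$M$-smooth* if its derivatives of positive order, up to the flat input, are bounded by $M$.

**Definition 1.** A solution $z^1,\dots,z^N$ is *robust* if it is $M$-smooth, every predicate has value at least $L\rho$, and the closed $\eta$-ball about the jet and flat input of $z^i$ lies in $\mathcal D_i$ almost everywhere.

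## IV. Dispersive Lattices and Near-Optimal Control

The dispersive trees of [2] keep one path into each cell. We need to splice paths, and therefore use primitives that end exactly on lattice nodes.

**Definition 2.** The *nodes* of agent $i$ form a cubic lattice of spacing $s_0$ through its initial jet. For each ordered pair of nodes, the *primitives* are a maximal $(\rho/2)$-separated set of admissible $2M$-smooth window curves joining them. We regard the primitives as public and precomputed.

The *dispersive lattice* $G_i$ has a copy of the nodes at every depth $0,\dots,T$. Its edges from depth $t$ are the primitives that satisfy the individual predicates of window $t$. Only the part reachable from the initial jet is kept.

A path from the initial jet to depth $T$ is *full*. Every full path is an admissible trajectory that obeys the individual predicates.

**Proposition 1.** *For sufficiently small $s_0$, independent of $T$ and $N$, the following hold.*

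*(i) Each $G_i$ has $O(T^d)$ edges per window. There is an integer $\kappa$, independent of $T$ and $N$, that bounds the number of primitives at a node and the number of edges of one window that come within distance $R$ of a given $2M$-smooth motion of a peer.*

*(ii) For every robust solution $z$, there are full paths $a_i$ of $G_i$ that satisfy all joint predicates and have $J_i(a_i)\le J_i(z^i)+L\rho T$.*

Dynamic programming over $\prod_iG_i$ thus loses at most $L\rho NT$, in time of order $T^{dN+1}$ for fixed $N$.

## V. Trajectory Menus for Near-Optimal Coordination

### A. Overview

By Proposition 1(i), whatever the peers do, they affect at most $\kappa N$ edges of $G_i$ in each window. We model their effect as an unknown sparse rent. Section V-B constructs a narrow subgraph that answers all such rents, and Section V-C turns it into a protocol. Sections V-D and V-E concern the removal of the remaining conflicts.

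### B. Existence of Narrow Menus

A *layered graph* has one root at depth $0$, and each edge joins a depth $t$ to the depth $t+1\le T$. Parallel edges are allowed. The edges leaving one depth form a *layer*, and the *width* is the largest size of a layer. We assume that a full path exists. Functions on edges are extended to paths by summation.

**Definition 3.** Let $G$ have edge costs $c\in[0,1]$. A *$k$-sparse rent* is a function $b$ from the edges to $[0,1]$ whose sum over each layer is at most $k$. A subgraph $H$ is a *$(k,\varepsilon)$-menu* if, for every such $b$,
$$\min_{a'\text{ full in }H}(c+b)(a')\le\min_{a\text{ full in }G}(c+b)(a)+\varepsilon T. \tag{1}$$

**Theorem 1.** *Let $k\ge1$ be an integer and $0<\varepsilon\le1/2$.*

*(i) Every layered graph with costs in $[0,1]$ has a $(k,\varepsilon)$-menu of width $(k/\varepsilon)^{O(1/\varepsilon)}$. If the graph has width $w$, the menu can be computed deterministically in $(k/\varepsilon)^{O(1/\varepsilon)}\,wT\log^2(2wT)$ operations. The implied constants are absolute.*

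*(ii) For arbitrarily large $T$, there are layered graphs in which every $(k,\varepsilon)$-menu has width at least $(k+1)^{\lceil1/\varepsilon\rceil-1}$.*

The rent may be chosen after the menu is known. A menu can contain exponentially many full paths, although its description has length linear in $T$.

### C. Protocol

For a tuple $\mathbf a$ of full paths, let $v_t(\mathbf a)$ be the least size of a set of agents meeting every group whose predicate fails in window $t$. Put $V(\mathbf a)=\sum_tv_t(\mathbf a)$. Thus $V$ counts the *exceptional robot-windows*, out of $NT$ in total, and $V=0$ exactly when the plan is feasible.

Let $\hat c_i$ be the stage cost rounded down to a multiple of $\varepsilon/2$, and put $c_i=(\varepsilon/2)\hat c_i$.

> **Algorithm 1: Coordination at agent $i$**
>
> 1. Build $G_i$ and compute a $(\kappa N,\varepsilon^2/4)$-menu $H_i$ for the costs $c_i$.
> 2. Broadcast $H_i$ with its costs, and receive the other menus.
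> 3. Minimize $\sum_jc_j(a_j)+V(\mathbf a)$ over the full paths of $\prod_jH_j$ by dynamic programming, breaking ties by a common rule.
> 4. Return the minimizing tuple.

**Theorem 2.** *Assume (i)–(iii) of Section III, and let $0<\varepsilon\le1/2$. The menus of Algorithm 1 have width at most $W=(\kappa N/\varepsilon)^{O(1/\varepsilon^2)}$. For every robust solution $z$, the following hold.*

*(i) There are full paths $a_i'$ of $H_i$, and sets $X_i$ of at most $\varepsilon T$ windows, such that*
$$J_i(a_i')\le J_i(z^i)+(L\rho+\varepsilon)T\qquad\text{for every }i,$$
*and the predicates of each group $e$ hold on all windows outside $\bigcup_{j\in e}X_j$.*

*(ii) All agents return the same tuple $\mathbf a^*$. It is admissible, obeys all individual predicates, and satisfies*
$$\sum_iJ_i(a_i^*)\le\sum_iJ_i(z^i)+(L\rho+\varepsilon)NT,\qquad V(\mathbf a^*)\le\varepsilon NT.$$

*(iii) Each agent broadcasts $O(WT\log W)$ bits. Step 1 takes $W^{O(1)}T^{d+1}\log^2T$ operations, up to constants of the lattice. Step 3 takes $2^{O(N)}W^NT$ operations.*

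*Remark 1.* Part (i) is the counterpart of [1, Proposition 1] with graphs that do not depend on the solution. It bounds each agent's cost separately, and so applies to any monotone aggregate of the costs.

*Remark 2.* For fixed $\varepsilon$, the messages and the local computation are polynomial in $N$. Only the final selection is exponential in $N$, and it is linear in $T$.

### D. Collision-Free Plans in Static Scenes

A *static integrator instance* is the following special case.

- The flat output is the position, and all agents start at rest.
- Each derivative of $p^i$, up to the flat input, is restricted to a compact convex set containing $[-\eta,\eta]^d$.
- The only predicates are $p^i\in F_i$, for public static free spaces $F_i$, and $\|p^i-p^j\|_2\ge R_i+R_j$. Their values are the signed clearances.

The costs remain private and time-varying, and goals are expressed through them. Let $F_i^\mu$ be the set of points whose closed Euclidean $\mu$-ball lies in $F_i$. A configuration is *collision-free* if it satisfies all these predicates.

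**Definition 4.** A *passing rule* with margin $\mu$ and bound $D$ provides the following.

(a) For every $x\in\prod_iF_i^\mu$, a collision-free configuration $y(x)$, equal to $x$ if $x$ is collision-free.

(b) For every tuple of $2M$-smooth window curves in the sets $F_i^\mu$, from $x$ to $x'$ and possibly colliding, a collision-free motion from $y(x)$ to $y(x')$. The motion consists of at most $D$ straight joint segments, each of length at most $D$.

**Proposition 2.** *Let $\bar R=\max_iR_i>0$. Every static scene has an explicit passing rule with $\mu=4\sqrt d\,N^2\bar R$, whose bound depends only on $d,N,M,\bar R$.*

In open space this margin excludes no solution. Among obstacles, a rule with a smaller margin enlarges the class of solutions with which we compete.

**Theorem 3.** *Consider a static integrator instance with a public passing rule of margin $\mu$ and bound $D$, and let $0<\varepsilon\le1/2$. Suppose that some solution is robust for the free spaces $F_i^\mu$. Then the agents can compute a common admissible, collision-free plan whose total cost is at most*
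$$\sum_iJ_i(z^i)+(L\rho+\varepsilon)NT$$
*for every such solution $z$. Each agent uses one broadcast of $CT$ bits, $CT^{d+1}\log^2T$ operations, and $O(T)$ calls to the rule. The constant $C$ depends on $N,\varepsilon,D$, the platforms, and the resolution, but not on $T$.*

The margin $\mu$ concerns obstacles only. The competing solution needs only the margin $L\rho$ between robots, and both $\rho$ and $\varepsilon$ can be arbitrarily small relative to the bodies.

### E. The Cost of Exact Feasibility

Without further assumptions, the exceptional windows of Theorem 2 cannot be removed.

**Theorem 4.** *Fix $d\ge2$. There are fixed $L,M,\eta,\rho$ for which the following hold on instances of Section III with single integrators and pairwise separation.*

*(i) Let $N=2$. Suppose that, whenever a robust solution exists, a protocol produces with probability at least $2/3$ a feasible plan whose total cost exceeds the robust optimum by less than $2T/(d+2)$. Then it exchanges $\Omega(T^{d+1})$ bits on some instance for every $T$ divisible by $d+2$, however many rounds it uses.*

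*(ii) Distinguishing instances with a robust solution from infeasible instances is W[1]-hard in the parameter $N$, with $T$ given in unary.*

## VI. Conclusion

We showed that a robot can summarize its responses to all possible motions of its peers by a graph whose width does not depend on the horizon. For bounded stage costs and short-range predicates, one exchange of these graphs gives a near-optimal plan with an $\varepsilon$ fraction of exceptional robot-windows, at the horizon exponent of single-robot search. The exceptions can be repaired for integrator chains in static scenes with room to pass. In general, they are unavoidable at this level of communication.

The results are asymptotic, and the constants are far too large for onboard use. The error is additive and linear in $T$, like the resolution loss in [1], so it is most informative for persistent tasks. The final selection remains exponential in the team size. Finding the width that practical instances need is a natural next step.

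## Appendix: Proofs

### A. Proof of Proposition 1

(i) Jet curves of primitives are $2M$-Lipschitz. After subtracting the initial jet, they lie in a fixed totally bounded set. A node therefore reaches boundedly many nodes, by boundedly many primitives each.

At a reachable node, all coordinates other than position are bounded, and the position is within $2M\sqrt d\,T$ of the start. This gives $O(T^d)$ edges per window. An edge that comes within $R$ of a peer starts within $R+4M\sqrt d$ of that peer, which gives $\kappa$.

(ii) At each integer time, round the jet of $z^i$ to a nearest node. On each window, add the Hermite polynomial that corrects both end jets. This polynomial and its derivatives up to the flat input are bounded by $C_0s_0$, where $C_0$ depends only on the orders of the outputs.

If $C_0s_0\le\min\{\rho/2,M,\eta\}$, the corrected curve is admissible and $2M$-smooth. By maximality, a primitive with the same end nodes lies within $\rho/2$ of it, and hence within $\rho$ of $z^i$. The Lipschitz bounds and the margins give the claims. ∎

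### B. Proof of Theorem 1

Intervals have integer endpoints unless stated otherwise, and $|I|$ denotes length. A *lane* over an interval is a path spanning those depths. We write $P(t)$ for its vertex at depth $t$, and $P[s,t]$ for a subpath. We repeatedly use $0\le c+b\le2$ on every edge.

Fix $0<\alpha\le1/10$, and set
$$m=\Big\lceil\frac k\alpha\Big\rceil,\quad \Lambda=m+1,\quad \gamma=\frac{\alpha^2}{\Lambda},\quad \delta=\frac{\alpha^3}{11\Lambda^2},\quad \sigma=\frac{\alpha\delta}{16},\quad K=\frac{40\Lambda^2}{\alpha}.$$
The symbol $\mathrm{poly}$ denotes a quantity bounded by $(k/\alpha)^{O(1)}$. We prove three preparatory lemmas and then the main induction.

**Lemma 1 (Grids).** *There are $\mathrm{poly}$ families of intervals, called grids, whose members, called cells, satisfy the following.*

*(a) Two cells of a grid are nested or have disjoint interiors.*

*(b) In one grid, the cells with lengths in $[\ell,2\ell]$ cover each unit interval at most twice.*

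*(c) Every interval of length $\ell\ge1$ lies in a cell that extends it by at most $\sigma\ell$ on each side.*

*Proof.* Let $g=\lceil16/\sigma\rceil$. For integers $g\le\lambda<g^2$ and $0\le\nu<g-1$, consider the partitions of the real line with breakpoints
$$\lambda g^j\Big(\mathbb Z+\frac{\nu}{g-1}\Big),\qquad j\in\mathbb Z.$$
They are nested because $g\nu/(g-1)=\nu+\nu/(g-1)$. Round all endpoints to the nearest integer, and discard degenerate and repeated intervals. This defines the grid $(\lambda,\nu)$.

Rounding is monotone, which gives (a). Unit cells have disjoint interiors. The other cells in (b) come from real lengths in $[\ell/2,3\ell]$, and hence from a single level $j$. This gives (b).

For (c), let the interval be $[s,s+\ell]$. Consecutive values of $\lambda g^j$ have ratio at most $1+1/g$, so one lies between $(1+\sigma/4)\ell$ and $(1+\sigma/2)\ell$. As $\nu$ varies, the left endpoints at this length have spacing at most $\sigma\ell/4$. The last one not exceeding $s$ starts a real cell that covers the interval, with overhang at most $\sigma\ell/2$ on each side. Rounding at most doubles an overhang from an integer. ∎

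Fix a lane $P$ over an interval $Y$. A *bundle* on $I=[x,y]\subseteq Y$ is an $m$-tuple of paths $P_1,\dots,P_m$ from $P(x)$ to $P(y)$. If $n_f$ of them use the edge $f$, its *score* is
$$\sum_jc(P_j)+\sum_f(n_f-1)^+.$$
Scores lie in $[0,2m|I|]$ and add under concatenation. A bundle is *good* if its score exceeds the minimum on $I$ by at most $\alpha|I|$.

**Lemma 2 (Bundles).** *(a) There is a list of bundles, including one on $Y$, whose intervals have total length at most $\mathrm{poly}\cdot|Y|$, such that for every cell $I\subseteq Y$ some listed bundle restricts to a good bundle on $I$.*

*(b) Suppose a bundle on $I$ is good, and a path $a$ with the same endpoints has $\omega$ edges in its union. For every $k$-sparse rent $b$, some member satisfies*
$$(c+b)(P_j)\le c(a)+\omega+2\alpha|I|.$$

*Proof.* (a) Treat each grid separately, and process its cells in $Y$ by increasing length, marking some of them. The *inherited* bundle of $I$ uses a fixed optimal bundle on each maximal marked cell properly contained in $I$, and $m$ copies of $P$ elsewhere. Mark $I$ if its inherited bundle is not good.

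Consider the bundle on $Y$ assembled from the maximal cells marked so far. Its score starts at no more than $2m|Y|$, and marking $I$ lowers it by more than $\alpha|I|$. The marked cells therefore have total length at most $2m|Y|/\alpha$.

List the optimal and inherited bundles of every marked cell, and the inherited bundle of $Y$. A marked cell is served by its optimal bundle. For an unmarked cell $I$, take the smallest marked cell containing it, or $Y$ if there is none. The inherited bundle of that interval restricts to the inherited bundle of $I$, which is good.

(b) Let $\omega_j$ count the edges of $P_j$ shared with another member. Removing $P_j$ lowers the score by $c(P_j)+\omega_j$. Inserting $a$ in its place raises it by at most $c(a)+\omega$. Hence, for every $j$,
$$c(P_j)+\omega_j\le c(a)+\omega+\alpha|I|.$$
The unshared edges of different members are disjoint, and carry total rent at most $k|I|$. Some member thus pays at most $k|I|/m\le\alpha|I|$ on its unshared edges. It pays at most $\omega_j$ on the others. ∎

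The next lemma creates room on both sides of every excursion, so that its endpoints can later be rounded.

**Lemma 3 (Stays and detours).** *Let $\Lambda$ lanes, one of them $P$, span $[s,t]$, and let $a$ be a path from $P(s)$ to $P(t)$. There are subintervals of $[s,t]$ with disjoint interiors, called stays and detours, with the following properties. A stay may be a single point.*

*(a) Each stay is assigned a lane that $a$ meets at both of its endpoints. The rays $(-\infty,s]$ and $[t,\infty)$ count as two further stays, assigned to $P$.*

*(b) Each detour of length $\ell$ is immediately preceded and followed by stays of length at least $\lfloor\delta\ell\rfloor$.*

*(c) Outside the stays and detours, $a$ uses only edges of the lanes.*

*(d) The stays inside $[s,t]$ have total length at most $2\alpha(t-s)$. Within the detours, $a$ uses at most $2\alpha(t-s)$ edges of the lanes.*

*Proof.* A *visit* is a time at which $a$ is at a vertex of some lane. A *gap* is an interval between consecutive visits on which $a$ is not a single lane edge. We cover the gaps greedily, keeping each uncovered component bounded by stays.

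Choose a longest uncovered gap $[x_0,y_0]$, of length $\ell_0$. Let $y_1$ be the right end of its uncovered component. Call $[u,v]\subseteq[y_0,y_1]$ a *candidate* if $u$ and $v$ are visits to the same lane and
$$\lfloor\gamma\ell_0\rfloor\le v-u\le\alpha(u-x_0).$$
If there is a candidate, choose one with the least $u$, make it a stay, and put $y=u$. Otherwise put $y=y_1$. Obtain $x\le x_0$ symmetrically, and make $[x,y]$ a detour.

We first show that $y-y_0\le5\Lambda\ell_0/\alpha$. We may assume that $y_1-y_0$ exceeds this bound. Consecutive visits in the component are at most $\ell_0$ apart. Starting from the first visit at or after $y_0+2\Lambda\ell_0/\alpha$, choose $\Lambda+1$ visits with successive distances in $[\ell_0,2\ell_0]$. They all occur by time $y_0+5\Lambda\ell_0/\alpha$. Two of them belong to the same lane, and these two form a candidate.

The detour thus has length $\ell\le11\Lambda\ell_0/\alpha$, so $\delta\ell\le\gamma\ell_0$. Since $\ell_0$ never increases, all stays created so far have length at least $\lfloor\gamma\ell_0\rfloor$. This gives (b).

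We next count the visits in $[y_0,y)$. There are none if $\lfloor\gamma\ell_0\rfloor=0$, since then $y=y_0$. Otherwise, cover $[y_0,y)$ by at most $(y-x_0)/(\alpha\ell_0)$ real intervals of length $\alpha\ell_0$. Within one of them, two visits to the same lane before $y$ differ by less than $\lfloor\gamma\ell_0\rfloor$, or they would form a candidate starting before $y$. Each such interval therefore holds at most $\Lambda\gamma\ell_0$ of these visits. The total is at most $\alpha(y-x_0)\le\alpha\ell$.

Every lane edge of $a$ in $[y_0,y]$ starts at such a visit. By symmetry, the detour contains at most $2\alpha\ell$ lane edges. Its new stays also have total length at most $2\alpha\ell$. Summing over the detours gives (d), and (c) holds once no gap is uncovered. ∎

We now state the induction. A subgraph $H$ *serves* a lane $P$ over $Y$, with *slack* $\chi$ and *error* $E$, if the following holds. Let $s<t$, and let $h\ge\lfloor\chi(t-s)\rfloor$ be an integer with $[s-h,t+h]\subseteq Y$. For every path $a$ from $P(s)$ to $P(t)$ and every $k$-sparse rent $b$, there is a path $a'$ in $H$ from $P(s-h)$ to $P(t+h)$ with
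$$(c+b)(a')\le(c+b)(a)+E\,(t-s)+4h. \tag{2}$$

**Lemma 4.** *There is $B=\mathrm{poly}$ with the following property. For every integer $0\le n\le1/\alpha$, each lane $P$ over $Y$ is served by a subgraph $H_n(P)\supseteq P$ with at most $B^n|Y|$ edges, slack $8n\sigma$, and error*
$$E_n=\min\Big\{2,\ \frac2{2n+1}+10n\alpha\Big\}.$$

*Proof.* Any subgraph containing $P$ serves it with error $2$. This settles $n=0$. Let $n\ge1$.

*Step one: Construction.* Consider a bundle listed by Lemma 2(a), on an interval $Y'$. Together with the restriction of $P$, it gives $\Lambda$ lanes over $Y'$.

For an ordered pair $(Q,Q')$ of these lanes, possibly equal, call an interval $[x,y]\subseteq Y'$ of positive length *open* if $G$ has a path from $Q(x)$ to $Q'(y)$. Such a path is a *transfer*. An interval in $Y'$ that contains an open interval is open.

Partition $Y'$ from left to right into *$(Q,Q')$-pieces*, each the shortest open interval starting where the previous one ends. This is possible because all lanes meet at the end of $Y'$. By minimality, every time at which all lanes meet is an endpoint of a piece.

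Call a cell $I'\subseteq Y'$ *anchored* if some $(Q,Q')$-piece or $(Q',Q)$-piece $\Pi$ satisfies
$$|\Pi|/K\le|I'|\le2|\Pi|/\sigma,\qquad\operatorname{dist}(I',\Pi)\le|I'|.$$
For every listed bundle and every ordered pair, put the following into $H_n(P)$:

1. one transfer on each piece;
2. in each grid, one transfer on each inclusion-minimal open cell;
3. the subgraph $H_{n-1}(Q)$;
4. for each open anchored cell $I'$, the subgraph $H_{n-1}(Q_{I'})$.

In item 4, the lane $Q_{I'}$ follows $Q$ before $I'$, one fixed transfer on $I'$, and $Q'$ afterwards. It spans the concentric triple of $I'$, intersected with $Y'$.

Minimal open cells of one grid have disjoint interiors, so items 1 and 2 contribute $\mathrm{poly}\cdot|Y'|$ edges. The cells anchored by a piece $\Pi$ lie within distance $4|\Pi|/\sigma$ of it. By Lemma 1(b), their total length in one grid is $O(\sigma^{-1}\log(K/\sigma))|\Pi|$. The lanes in items 3 and 4 therefore have total length $\mathrm{poly}\cdot|Y'|$. Summing over the list gives the size bound, for a suitable $B$ independent of $n$.

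*Step two: A first replacement.* Fix $s,t,h,a,b$ as in the definition of serving. Put
$$\ell_*=t-s,\qquad\chi=8(n-1)\sigma,\qquad\zeta=\chi+6\sigma\le\delta/2.$$
By Lemma 1(c), and since $\zeta+2\sigma=8n\sigma$, there is a cell $I$ with
$$\big[s-\lfloor\zeta\ell_*\rfloor,\ t+\lfloor\zeta\ell_*\rfloor\big]\subseteq I\subseteq[s-h,t+h],\qquad|I|\le2\ell_*.$$
Take a listed bundle that is good on $I$. Its $\Lambda$ lanes meet at both ends of $I$, so the pieces of each pair tile $I$. Let $\beta\ell_*$ be the number of edges of $a$ on these lanes.

Extend $a$ along $P$ to $I$, apply Lemma 2(b), and extend the resulting member along $P$ to $[s-h,t+h]$. This gives (2) with error
$$\beta+4\alpha. \tag{3}$$

*Step three: A second replacement.* Apply Lemma 3 to $a$ and the same lanes. Let $\bar a$ be the path over $[s-h,t+h]$ that follows the assigned lane on each stay, and follows $a$ elsewhere. Then
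$$(c+b)(\bar a)\le(c+b)(a)+4\alpha\ell_*+4h. \tag{4}$$

Consider a detour $[u,v]$ of length $\ell$, whose preceding and following stays have lanes $Q$ and $Q'$. Its *zone* is $[u-\lfloor\zeta\ell\rfloor,v+\lfloor\zeta\ell\rfloor]$. A zone takes at most half of each adjacent stay, so the zones have disjoint interiors. They lie in $I$. Outside them, $\bar a$ already lies in $H_n(P)$.

We replace $\bar a$ on each zone, keeping its endpoints. Consider the $(Q,Q')$-pieces and $(Q',Q)$-pieces inside $I$ that meet $[v,v+\lfloor\zeta\ell\rfloor]$.

*Case A: All of them have length at most $\sigma\ell$.* Put $l=\lfloor\sigma\ell\rfloor\ge1$. Every subinterval of $[v,v+\lfloor\zeta\ell\rfloor]$ of length $2l$ contains a piece of each kind. We can therefore extend $a[u,v]$ to a path from $Q(u)$ to $Q(v+2l)$.

Replace this path using $H_{n-1}(Q)$, with $h'=\lfloor\chi(\ell+2l)\rfloor$. Then move to $Q'$ within the next $2l$ steps by a transfer from item 1. Since $4l+h'\le\zeta\ell$, this fits in the zone, and we follow $Q$ and $Q'$ on the rest of it.

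If Case A fails, fix one of these pieces $\Pi$ with $|\Pi|>\sigma\ell$. Choose a cell $I'\supseteq[u,v]$ by Lemma 1(c). It lies in the zone and is open for $(Q,Q')$.

*Case B: $|\Pi|\le K\ell$.* Then $I'$ is anchored. Extend $a[u,v]$ along $Q$ and $Q'$ to $I'$, and replace it using $H_{n-1}(Q_{I'})$, with $h'=\lfloor\chi|I'|\rfloor$. The overhang on each side is at most $(\chi+3\sigma)\ell$, so this also fits in the zone.

In both cases, the induction is applied to an interval of length at most $(1+2\sigma)\ell$, and each step of the zone outside $[u,v]$ is charged at most $2$. The replacement therefore costs at most
$$(c+b)(a[u,v])+E_{n-1}(1+2\sigma)\ell+4\zeta\ell\ \le\ (c+b)(a[u,v])+(E_{n-1}+\alpha)\ell. \tag{5}$$

*Case C: $|\Pi|>K\ell$.* The cell $I'$ contains a minimal open cell of its grid. Follow $Q$, the transfer from item 2 on that cell, and then $Q'$. The cost on the zone is at most $(2+\alpha)\ell$.

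*Step four: Case C is rare.* Fix $(Q,Q')$ and $\Pi=[x,y]$. The detours $[u,v]$ assigned to them in Case C have length $\ell<|\Pi|/K$, and satisfy $v\le y$ and $x\le v+\ell$.

Those with $u\le x$ lie in $[x-2|\Pi|/K,\ x+|\Pi|/K]$. At most one has $v=y$. All others have $x<u<v<y$, and there is at most one of these:

- If $\Pi$ is a $(Q,Q')$-piece, such a detour would make $[x,v]$ open, contrary to the minimality of $\Pi$.
- If $\Pi$ is a $(Q',Q)$-piece, two such detours $[u,v]$ and $[u',v']$ with $v\le u'$ would give a path from $Q'(x)$ through $Q'(v)=a(v)$ to $a(u')=Q(u')$. This again contradicts minimality.

The assigned detours thus have total length at most $5|\Pi|/K$. Summing over both partitions and all pairs, the detours in Case C have total length at most
$$10\Lambda^2|I|/K\le\alpha\ell_*/2. \tag{6}$$

*Step five: Choosing a replacement.* By Lemma 3(d), the detours have total length at most $(1-\beta+2\alpha)\ell_*$, and trivially at most $\ell_*$. Combining (4)–(6) with $E_{n-1}\le2$, the second replacement satisfies (2) with error
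$$E_{n-1}(1-\beta)+10\alpha. \tag{7}$$
For every $\beta$, we have $\min\{\beta,E(1-\beta)\}\le E/(1+E)$. The better of (3) and (7) is therefore at most
$$\frac{E_{n-1}}{1+E_{n-1}}+10\alpha.$$
The map $E\mapsto E/(1+E)$ is increasing and $1$-Lipschitz for $E\ge0$, and sends $2/(2n-1)$ to $2/(2n+1)$. This proves the error bound. ∎

We now prove the two parts of Theorem 1.

(i) Put $n=\lceil12/\varepsilon\rceil$ and $\alpha=1/(10n^2)$, so that $E_n\le2/n$. Join the vertices at depth $T$ to a new sink, and attach chains of length $T+1$ before the root and after the sink. All new edges have zero cost and rent. Let $P$ be any lane spanning this graph.

Apply (2) from the root to the sink, with $h=\lfloor8n\sigma(T+1)\rfloor$. Since $4h\le(T+1)/n$, the total error is at most $3(T+1)/n\le\varepsilon T/2$. Removing the new edges from $H_n(P)$ leaves a $(k,\varepsilon/2)$-menu with at most $W_0T$ edges, where $W_0=6B^n$.

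It remains to bound every layer. Call a layer of this menu *wide* if it has more than $4W_0/\varepsilon$ edges. At most $\varepsilon T/4$ layers are wide. A full path enters a maximal run of wide layers at one of at most $4W_0/\varepsilon$ vertices. It also leaves at one of at most that many, if we identify the vertices at depth $T$.

In each run, keep just one path for each connected pair of entry and exit vertices. Rerouting a full path through the kept paths costs at most $2$ per wide layer, hence at most $\varepsilon T/2$ in total. The result is a $(k,\varepsilon)$-menu of width at most
$$(4W_0/\varepsilon)^2=(k/\varepsilon)^{O(1/\varepsilon)}.$$

For the running time, an optimal bundle is an integral minimum-cost flow of value $m$. Each edge has one copy of capacity $1$ and cost $c$, and one of capacity $m$ and cost $c+1$. Successive shortest paths find this flow in $O(mw|I|\log(2wT))$ operations. Pieces and open cells are found by forward reachability.

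By Lemma 1(b), the cells in $Y$ have total length $\mathrm{poly}\cdot|Y|\log(2T)$. One call thus takes $\mathrm{poly}\cdot w|Y|\log^2(2wT)$ operations, apart from its recursive calls. The intervals of all calls have total length $O(B^nT)$, which gives the bound.

(ii) Put $q=\lceil1/\varepsilon\rceil-1$, and let $q$ divide $T$. Take a complete $(k+1)$-ary tree of depth $q$, subdivide each edge into a chain of length $T/q$, and set all costs to zero.

Fix a leaf. At each branching on its path, put rent $1$ on the edges of the $k$ other chains. This rent is $k$-sparse. The chosen path pays nothing, while every other full path pays $T/q>\varepsilon T$. A menu must therefore contain all $(k+1)^q$ full paths. ∎

### C. Proof of Theorem 2

(i) Start from the paths $a_i$ of Proposition 1(ii), and replace them in the order $i=1,\dots,N$. When agent $i$ is treated, its peers follow $a'_j$ for $j<i$ and $a_j$ for $j>i$.

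Let $b_i$ equal $1$ on the edges outside $a_i$ that come within distance $R$ of one of these peers during their window, and $0$ elsewhere. This rent is $\kappa N$-sparse, and $b_i(a_i)=0$. By (1), there is a full path $a_i'$ of $H_i$ with
$$\tfrac\varepsilon2\,\hat c_i(a_i')+|X_i|\le\tfrac\varepsilon2\,\hat c_i(a_i)+\tfrac{\varepsilon^2}4T, \tag{8}$$
where $X_i$ is the set of windows in which $a_i'$ pays rent.

Since $0\le\hat c_i\le1$ on edges, (8) gives $|X_i|\le\varepsilon T$ and $\hat c_i(a_i')\le\hat c_i(a_i)+\varepsilon T/2$. Undoing the rounding adds at most $\varepsilon T/2$, which proves the cost bound.

Fix a group and a window outside the sets $X_j$ of its members. If all members use their original edges in that window, the predicates hold by Proposition 1(ii). Otherwise, let $j$ be the last member whose edge changed. When $j$ was treated, every other member already had its final edge in that window. Since $j$ paid no rent there, it stays farther than $R$ from all of them. The predicates hold by assumption (iii).

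(ii) By part (i), $V(\mathbf a')\le\sum_i|X_i|$. Summing (8) and using the optimality of $\mathbf a^*$ gives
$$\tfrac\varepsilon2\sum_i\hat c_i(a_i^*)+V(\mathbf a^*)\le\tfrac\varepsilon2\sum_i\hat c_i(a_i)+\tfrac{\varepsilon^2}4NT.$$
Both bounds follow as in part (i). All agents solve the same problem with the same tie rule, and so return the same tuple.

(iii) An edge is specified by the index of its tail in the menu, the index of its primitive, and its rounded cost. This takes $O(\log W)$ bits. The bound for Step 1 is Theorem 1(i) with $w=O(T^d)$. Each layer of the product has at most $W^N$ edges, and $v_t$ is computed on each by enumerating subsets of agents. ∎

### D. Proof of Proposition 2

Give agent $i$ the grid of points whose coordinates are all congruent to $2\bar Ri$ modulo $2\bar RN$.

For a tuple $x$, define a *parked* configuration $\pi(x)$ one coordinate at a time. Sort the agents by that coordinate. Add nonnegative shifts, nondecreasing in this order, that bring each agent to its residue. The first shift and each increment can be taken below $2\bar RN$, so all shifts are below $2\bar RN^2$.

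Along the segment from $x$ to $\pi(x)$, no coordinate difference between two agents decreases in absolute value. The segment is therefore collision-free if $x$ is. The configuration $\pi(x)$ is always collision-free. Put $y(x)=x$ for collision-free $x$, and $y(x)=\pi(x)$ otherwise.

To move from $\pi(x)$ to $\pi(x')$, move the agents one at a time along their own grid lines. Since $d\ge2$, the moving agent keeps its residue in some coordinate. It therefore stays at least $2\bar R$ from every parked agent.

Agent $i$ shadows the route that goes straight from $\pi_i(x)$ to $x_i$, follows its window curve, and goes straight to $\pi_i(x')$. To do so, sample the route at steps of at most half the grid spacing, round the samples to the grid, and join them by axis-parallel moves. The agent stays within $2\bar RN^2+2\bar RN$ of its window curve in the maximum norm, and hence inside $F_i$. The number and lengths of the segments are bounded in terms of $d,N,M,\bar R$. ∎

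### E. Proof of Theorem 3

Erode the derivative limits by $\eta/2$, and replace $F_i$ by $F_i^\mu$. The competing solutions remain robust, with $\eta/2$ in place of $\eta$. Run Algorithm 1 on this instance with an accuracy $\varepsilon'$ fixed below. Let $p(\cdot)$ be the resulting joint position curve, extended by rest to negative times. It has $n_c\le\varepsilon'NT$ windows with a conflict.

*Step one: Admissible clocks.* There is $\nu>0$, depending only on $M$, $\eta$, and the orders of the chains, with the following property. If a smooth clock $\phi$ has $0\le\phi'\le1+\nu$, and its higher derivatives up to those orders are bounded by $\nu$, then $p\circ\phi$ obeys the original limits.

Indeed, the chain rule gives
$$(p^i\circ\phi)^{(j)}=\lambda\,(p^i)^{(j)}\circ\phi+O(\nu)$$
almost everywhere, for some $\lambda\in[0,1]$. By convexity, the first term retains the margin $\eta/2$.

*Step two: Pausing.* Define a continuous piecewise linear clock $\phi_0$, equal to the identity at negative times. On reaching the start of a conflict window, it pauses for time $\Theta$, crosses the window at unit rate, and pauses for time $\Theta$ again. At all other times, it runs at rate $1+\nu$ while behind real time and at rate $1$ otherwise.

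Convolve $\phi_0$ with a symmetric nonnegative mollifier of radius $\Theta/4$ to obtain $\phi$. For large $\Theta$, this clock meets the conditions of Step one. It satisfies $\phi(\tau)\le\tau$, so the team starts at rest in its initial configuration. Near the midpoint of each pause, $\phi$ is constant and equals $\phi_0$.

*Step three: Passing.* For a conflict window $[t,t+1]$, use the time between the midpoints of its two pauses to execute the rule's motion from $y(p(t))$ to $y(p(t+1))$. Traverse each segment smoothly from rest to rest. This is admissible when $\Theta$ is large in terms of $D$, $\eta$, and the orders.

At all other times, place the team at $y(p(\phi(\tau)))$. This equals $p(\phi(\tau))$, except possibly while the team rests between two consecutive conflict windows. The pieces therefore join into an admissible, collision-free plan, which we truncate at time $T$.

*Step four: Cost.* The pauses last $2\Theta n_c$ in total, so catching up takes at most $2\Theta n_c/\nu$. The set on which $\phi_0$ differs from the identity has at most $n_c$ components. The new plan thus differs from $p$ on at most $C_1n_c$ windows, where $C_1=3\Theta+3+2\Theta/\nu$.

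The total cost rises by at most $NC_1n_c\le C_1N\cdot\varepsilon'NT$. Choosing $\varepsilon'=\varepsilon/(1+C_1N)$ gives the cost bound. Since $\varepsilon'$ is independent of $T$, Theorem 2(iii) gives the resource bounds. The repair uses only public data and the common plan, so it needs no messages. ∎

### F. Proof of Theorem 4

All robots have radius $1/2$. Take $M=10^3$, the speed limit $2M$ in each coordinate, $\eta=1$, $L=2\sqrt d$, and $\rho=1/(10L)$.

We specify for each robot a layered graph of nominal window curves, whose distinct nodes at one depth are at least $1$ apart. Its individual predicate in a window is $1/10$ minus the supremum Euclidean distance to the nearest nominal curve of that window. Every feasible trajectory then stays within $1/10$ of a single path of the graph. Nominal paths have margin $1/10$.

(i) Let $T=(d+2)n$. The robots hold private sets
$$S_1,S_2\subseteq\{0,\dots,n\}^d\times\{1,\dots,n\}.$$
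Place a *station* at $100x$ and a *final station* at $100x+50\mathbf e_1$, for each $x\in\{0,\dots,n\}^d$. At integer times, robot 1 is at offset $10\mathbf e_2$ from its station, and robot 2 is at offset $-10\mathbf e_2$. Both start at station $0$.

In each window, each robot chooses a bit. Over the first third, it moves straight to offset $\pm10\mathbf e_1$, and over the second third it returns. Robot 1 uses the plus sign for bit 1 and the minus sign for bit 0. Robot 2 uses the opposite signs. Over the last third, a robot with bit 1 moves to a new station, as follows.

- The first $dn$ windows form $d$ phases of $n$ windows. In phase $j$, bit 1 increases $x_j$ by one.
- In the next $n$ windows, indexed by $u$, bit 1 leads from $x$ to its final station. It is available to robot $i$ only if $(x,u)\in S_i$.
- At final stations, and in the last $n$ windows, only bit 0 is available.

If the robots share a station and choose equal bits, they stay more than $14$ apart. If their bits differ, their nominal positions coincide after one third of the window, and they collide. By induction, a feasible plan uses the same bits for both robots. Choosing bit 0 throughout is robustly feasible.

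The stage cost is zero before the last $n$ windows. In those windows, it is the distance of the window's endpoint from the robot's nearest resting point at a final station, capped at $1$.

If $S_1\cap S_2\ne\emptyset$, a robust plan has cost zero. A feasible plan that reaches no final station costs $2n$, and none reaches one if the sets are disjoint. Robot 1 can therefore decide disjointness from its own output. Disjointness on a universe of size $U$ requires $\Omega(U)$ bits of randomized communication with error at most $1/3$ [20]. Here $U=(n+1)^dn$.

(ii) Slivkins [7] proved that deciding whether $N$ given terminal pairs in an acyclic digraph can be joined by arc-disjoint paths is W[1]-hard in $N$. Take such an instance with $n$ vertices.

For every vertex $v$ and robot $i$, put a parking spot $(v,i)$ on the first coordinate axis, with consecutive spots $10$ apart starting at the origin. Each robot starts at the spot of its source. Order the arcs topologically by their tails, and give each a time slot of $O(nN)$ windows.

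During the slot of an arc $(u,v)$, any robot may remain parked. Robot $i$, if at $(u,i)$, may instead rise to height $10$ in the first window, pass through $10\mathbf e_2$ at the middle of the slot, and descend to $(v,i)$ in the last window. In between, it moves horizontally at speed at most $10$. In one final window, each robot is allowed only at the spot of its target.

A single moving robot stays at least $10$ from the parked robots. Two robots that move in the same slot collide at its middle. Arc-disjoint paths therefore give a robust solution, and every feasible solution gives arc-disjoint paths. The construction has polynomial size and preserves $N$. ∎
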